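# End-to-End Relative Error Bounds for Learning Langevin Generators from Biased Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The slow kinetics of a Langevin diffusion can be learned from biased samples by training features and solving a reweighted eigenvalue problem on their span. Kostic et al. (2026) bounded the errors of the resulting eigenvalues, eigenfunctions and drift. Their theorem takes the features as given, is linear in their uncontrolled error, and requires a sample size that grows with the slowest timescale. We improve it in two ways. For given features, we sharpen all three bounds for the same estimators: the eigenvalue error is quadratic in the feature error, and the drift converges at a faster rate. For features trained on the same data, which may be one biased trajectory, we prove an oracle inequality in relative error. The complexity of the network class enters at order $1/n$, and the slowest timescale is replaced by a constant that measures how well the source covers the probability fluxes of the slow modes. Lower bounds show that the leading statistical term is optimal and that a coverage condition is necessary.

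## 1 Introduction

A metastable system is described by a few relaxation rates and the modes that relax at those rates. These are the lowest eigenpairs of its **infinitesimal generator**. The rates are exponentially small in the height of the energy barriers, so an estimate is useful only if its *relative* error is small.

Langevin-Informed Transfer Learning (LITL) [1] estimates these eigenpairs, and the drift projected on them, from a biased distribution and pointwise values of the bias. Its main guarantee, Theorem 4.1 of [1], bounds each error by a sampling term plus the error of the learned features. The second term is not estimated. The first gives relative accuracy only when the sample size exceeds a multiple of the slowest relaxation time, and a stronger bias makes this requirement worse. This leaves a basic question open:

> *Can features trained on biased data recover slow rates to relative accuracy, at a cost that does not scale with the timescales being estimated?*

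The obstacle is overfitting. A network can place a transition between sample points, where it costs no empirical energy, and so report a rate that is far too small. Empirical energies do not converge uniformly on the scale of a slow rate.

We use a one-sided argument modelled on Thomson's principle [2]. The energy of a candidate is bounded below by pairing its gradient with the normalized probability flux of a true mode. This flux stays moderate even when the rate is exponentially small, so the pairing concentrates uniformly over the network class.

**Contributions.** *(i) Given features:* Theorem 4.1 sharpens the three bounds of [1] for the same estimators. *(ii) Learned features:* Theorem 4.2, our main result, controls training and estimation together, in relative error, for dependent samples and unbounded biases. *(iii) Coverage and optimality:* Proposition 4.3 bounds the constant that governs this result, and Theorem 4.4 gives lower bounds for all estimators.

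**Paper organization.** Sec. 2 fixes the setting, Sec. 3 defines the estimators, and Sec. 4 states the bounds. Sec. 5 works out an example. Earlier work and all proofs are in the appendix.

## 2 Background and problem setup

**Langevin dynamics and spectral learning.** Let $\mathcal X$ be $\mathbb R^d$ or a smooth compact connected submanifold of $\mathbb R^d$ without boundary. The diffusion $dX_t=-\nabla U(X_t)dt+\sqrt{2/\beta}\,dW_t$ has invariant law $\pi\propto e^{-\beta U}$. Set
$$b(f,g)=\mathbb E_\pi[fg],\qquad a(f,g)=\beta^{-1}\mathbb E_\pi[\nabla f\cdot\nabla g],\qquad q_t=b+a/t\quad(t>0),$$
on the space $\mathcal W$ of functions with $f,\nabla f\in L^2_\pi$. We write $a(f)=a(f,f)$, and likewise for other forms.

The generator $L$ is defined by $b(-Lf,g)=a(f,g)$, which makes sense for any locally bounded $U$. As in [1], its spectrum is assumed discrete. The eigenvalues of $-L$ are the rates $0=\kappa_0<\kappa_1\le\kappa_2\le\cdots$, with $b$-orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$ We seek the first $m\ge1$ nontrivial pairs.

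**Biased samples.** We observe $x_1,\dots,x_n$ with common law $\pi'\propto e^{-\beta(U+V)}$, together with the values $V(x_j)$. Let $w=d\pi/d\pi'\propto e^{\beta V}$, and let $\mathbb E_n$ denote the sample mean. Define
$$\hat b(f,g)=\mathbb E_n[wfg],\qquad \hat a(f,g)=\beta^{-1}\mathbb E_n[w\nabla f\cdot\nabla g],\qquad \hat q_t=\hat b+\hat a/t,\qquad \hat w=\mathbb E_nw .$$
The unknown normalizing constant of $w$ cancels in every estimator below.

**Sobolev norms and projected drift.** Fix a shift $\mu>0$ and put
$$\nu_i=\frac{\mu}{\mu+\kappa_i},\qquad \psi_i=\sqrt{\nu_i}\,\phi_i,\qquad \|f\|_s^2=\sum_l\nu_l^{-s}\,b(f,\phi_l)^2 .$$
Thus $\|f\|_0^2=b(f)$, $\|f\|_1^2=q_\mu(f)$, and $\|f\|_s\le\|f\|_0^{1-s}\|f\|_1^s$ for $s\in[0,1]$. For vector fields, squared norms are summed over components.

Assume the identity map $x$ has $\|x\|_1<\infty$. The field $G=-Lx$ equals $\nabla U$ on $\mathbb R^d$, and on a submanifold its tangential part is $\nabla U$. The projected drift is $G_m=\sum_{i\le m}\kappa_i\phi_i\,b(\phi_i,x)$. If $\|G\|_p<\infty$ for some $p\ge1$, which is assumption (RA) of [1], then $\|G-G_m\|_s\le\nu_{m+1}^{(p-s)/2}\|G\|_p$. This truncation term is the same here as in [1], so we state drift bounds for $G_m$.

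Throughout, $\delta\in(0,1/2)$ and $s\in[0,1]$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ and $\lesssim$ are absolute. Eigenfunction bounds hold for a suitable choice of sign.

## 3 Methodology

Features $z_\theta=(z^\theta_0,\dots,z^\theta_m)$, $\theta\in\Theta$, span a space $\mathcal H_\theta\subset\mathcal W$. Let $\hat\kappa_0(\theta)\le\dots\le\hat\kappa_m(\theta)$ be the eigenvalues of $\hat a$ relative to $\hat b$ on $\mathcal H_\theta$.

**Step 1. Representation learning.** When the features are trained, we set $z_0^\theta=1$ and minimize
$$\widehat{\mathcal J}(\theta)=\sum_{i=1}^m\log\hat\kappa_i(\theta)=\log\frac{\hat w\,\det[\hat a(z_i^\theta,z_j^\theta)]_{i,j=1}^m}{\det[\hat b(z_i^\theta,z_j^\theta)]_{i,j=0}^m}.\tag{1}$$
The minimum is taken over *admissible* parameters, meaning those with $[\hat b(z_i^\theta,z_j^\theta)]_{i,j=0}^m\succeq(\hat w/4)I$. The loss of [1] is tuned to rates near $\mu$. We use (1) in its place because it weighs the relative errors of all rates equally.

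**Step 2. Spectral estimation and dynamics recovery.** This step is that of [1]. Let $\hat\phi_i$ be $\hat b$-orthogonal eigenvectors for the $\hat\kappa_i$, with $\hat b(\hat\phi_i)=\hat w$. Set
$$\hat\nu_i=\frac{\mu}{\mu+\hat\kappa_i},\qquad\hat\psi_i=\sqrt{\hat\nu_i}\,\hat\phi_i,\qquad \widehat G=\frac1{\hat w}\sum_{i=0}^m\hat\kappa_i\,\hat\psi_i\,\hat q_\mu(\hat\psi_i,x).$$

## 4 Statistical bounds

**The bounds to be improved.** Let $P_m$ and $P_\theta$ be the $q_\mu$-orthogonal projectors onto $\mathrm{span}(\phi_0,\dots,\phi_m)$ and $\mathcal H_\theta$. Let $\mathcal E=\|P_m-P_\theta\|$, in the corresponding operator norm. The representation error $\mathcal E_m$ of [1] is $\mathcal E$ plus the distance of the $q_\mu$-Gram matrix of the features from $I$.

Suppose the features and their partial derivatives are bounded by $\tau_0\ge1$, $V$ is bounded, and $U$ is confining. Put
$$\varepsilon_n=\tau_0e^{2\beta\|V\|_\infty}\sqrt{\frac{md\log(m/\delta)}{\mu\beta n}},\qquad \mathrm{gap}_i=\min_{l\ne i}|\nu_l-\nu_i|,\qquad\sigma_\pi=\|x\|_0 .$$
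For the relative eigenvalue error, the eigenfunction error, and the drift error beyond truncation, [1] gives respectively
$$\Big(1+\frac\mu{\kappa_i}\Big)\frac{\mathcal E_m+\varepsilon_n}{\nu_i},\qquad \frac{\mathcal E_m}{\mathrm{gap}_i}+\frac{\varepsilon_n}{[\mathrm{gap}_i-3\mathcal E_m]_+},\qquad \frac{\mu\sigma_\pi(\mathcal E_m+\varepsilon_n)}{\nu_m^{(3+s)/2}}.\tag{2}$$
Since $(\mu+\kappa_i)^2\ge\mu^{3/2}\kappa_i^{1/2}$, the first expression is at least $c\,e^{2\beta\|V\|_\infty}(\beta\kappa_in)^{-1/2}$ for every $\mu$.

**Given features.** Define
$$K_\theta=\operatorname*{ess\,sup}_{x}\ \sup_{0\ne f\in\mathcal H_\theta\cup\{1\}}w(x)\,\frac{f(x)^2+|\nabla f(x)|^2/(\mu\beta)}{\|f\|_1^2},\qquad \epsilon=\sqrt{\frac{K_\theta\log(2m/\delta)}n}.$$
Let $\sigma$ satisfy $\mathbb E_\pi(|x|^2+d/(\mu\beta))^{k/2}\le k!\,\sigma^k/2$ for all integers $k\ge2$. It can be taken finite under the confinement assumption of [1].

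**Theorem 4.1.** *Let the samples be i.i.d. and independent of $\theta$, and let $\mathcal E\le1/2$. With probability at least $1-\delta$, for every $1\le i\le m$ with $\epsilon\le c\sqrt{\nu_i}$,*
$$\frac{|\hat\kappa_i-\kappa_i|}{\kappa_i}\lesssim\Big(1+\frac\mu{\kappa_i}\Big)\Big(\mathcal E^2+\frac{\epsilon}{\sqrt{\nu_i}}\Big),\qquad\|\hat\psi_i-\psi_i\|_1\lesssim\mathcal E+\frac{\nu_i\mathcal E^2+\epsilon}{\mathrm{gap}_i}.$$
*On the same event, if $\epsilon\le c\sqrt{\nu_m}$,*
$$\|\widehat G-G_m\|_s\lesssim\big(\mu\sigma+\min\{\kappa_m\sigma,\|G\|_1\}\big)\,\nu_m^{-s/2}\Big(\mathcal E+\frac\epsilon{\sqrt{\nu_m}}\Big).$$

The proof is in App. C. Under the assumptions of [1], with $\mathcal E_m\le1/2$, we have
$$K_\theta\le2e^{2\beta\|V\|_\infty}\tau_0^2(m+1)\big(1+d/(\mu\beta)\big).$$
Hence $\epsilon\lesssim e^{-\beta\|V\|_\infty}\varepsilon_n$ when $\mu\beta\le d$. For larger $\mu\beta$, the proof in [1] carries the same factor $1+d/(\mu\beta)$. Apart from the tail scale $\sigma$ replacing $\sigma_\pi$, every term of (2) is improved.

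The order $\mathcal E^2$ is exact. Rotating $\psi_m$ towards $\psi_{m+1}$ lowers the population value of $\hat\nu_m$ by $\mathcal E^2(\nu_m-\nu_{m+1})$.

Under (RA), the drift bound gains a factor $\nu_m^{3/2}$ on the feature error and $\nu_m$ on the sampling error. Suppose, for instance, that $\nu_m\asymp m^{-2/d_0}$, $K_\theta\asymp m$ and $\mathcal E$ is negligible. Optimizing $m$ then gives the drift rate $n^{-(p-s)/(2p+2+d_0)}$ up to logarithms, where (2) gives $n^{-(p-s)/(2p+6+d_0)}$.

**Learned features.** We now train and estimate on the same data, under three assumptions.

**(MS)** *Markov sampling.* The samples form a stationary reversible Markov chain with absolute spectral gap at least $\varrho\in(0,1]$.

This covers i.i.d. data, with $\varrho=1$, and the stationary biased diffusion observed at a fixed lag.

**(FE)** *Feature envelope.* We have $z_0^\theta=1$. There is $\tau:\mathcal X\to[1,\infty)$ in $L^2_\pi$ with $|z_\theta|\le\tau$ and $\|\nabla z_\theta\|_{\rm op}\le\tau$ for all $\theta$. There is a set of $N$ parameters such that each $z_\theta$ is pointwise within $\tau/n$ of one of them, in value and in Jacobian.

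For a network with $W$ bounded weights and Lipschitz dependence on them, $\log N$ is $W$ times a logarithmic factor.

Choose any cutoff $\kappa_\star\ge3\kappa_m$, which is used only in the analysis. Put $M=\max\{l:\kappa_l<\kappa_\star\}$ and $\nu_\star=\mu/(\mu+\kappa_\star)$, and define
$$\Gamma=w\Big[\sum_{l=0}^M\phi_l^2+\sum_{l=1}^M\frac{|\nabla\phi_l|^2}{\beta\kappa_l}+\tau\sum_{l=1}^M\frac{|\nabla\phi_l|}{\beta\kappa_l}+\tau^2\Big(1+\frac1{\beta\kappa_\star}\Big)\Big].$$
Each summand of the first two sums has mean one under $\pi$. The third sum involves the *normalized flux* $\mathbf j_l=\rho\nabla\phi_l/(\beta\kappa_l)$, where $\rho$ is the density of $\pi$. This flux solves $-\operatorname{div}\mathbf j_l=\rho\phi_l$, so it transports at most unit mass, however small $\kappa_l$ is.

**(FC)** *Flux coverage.* The number $K$ satisfies $\mathbb E_{\pi'}[\Gamma\,\mathbf 1\{\Gamma>K\}]\le\delta K/(8n)$.

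One may take $K=\|\Gamma\|_\infty$, or $K=\|\Gamma\|_{L^k(\pi')}(8n/\delta)^{1/k}$ for any $k>1$. The statistical errors are
$$r_0=\frac{K\,(M\log(3n)+\log(1/\delta))}{\varrho n},\qquad r=r_0+\frac{K\log N}{\varrho n}.$$
Define also the relative gaps and the influence function
$$\gamma=\frac{\kappa_{m+1}-\kappa_m}{\kappa_{m+1}+\kappa_m},\qquad\gamma_i=\min_{l\ne i}\frac{|\kappa_l-\kappa_i|}{\kappa_l+\kappa_i},\qquad\Xi_i=w\Big(\frac{|\nabla\phi_i|^2}{\beta\kappa_i}-\phi_i^2\Big).$$
Finally, fix an optimization tolerance $\eta\ge0$ and any comparison parameter $\theta_*$ with $\mathbb E_\pi[z_{\theta_*}z_{\theta_*}^\top]\succeq I/2$. Set
$$\mathcal A^2=\sum_{i=1}^m\min_{h\in\mathcal H_{\theta_*}}q_{\kappa_i}(\phi_i-h),\qquad D=\frac{\mathcal A^2}\delta+\eta+m\Big(r+\min\Big\{\sqrt{r_0},\frac{r_0}\gamma\Big\}\Big).$$

**Theorem 4.2.** *Assume (MS), (FE), (FC) and $r\le c$. With probability at least $1-\delta$, $\theta_*$ is admissible and the following hold for all $1\le i\le m$.*

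*(a) Every admissible $\theta$, however it was trained, satisfies*
$$\hat\kappa_i(\theta)\ge\big(1-C(\sqrt{r_0}+r)\big)\kappa_i .$$

*If also $D\le c$, then every admissible $\hat\theta$ with $\widehat{\mathcal J}(\hat\theta)\le\widehat{\mathcal J}(\theta_*)+\eta$ satisfies:*

*(b) Eigenvalues:*
$$\frac{|\hat\kappa_i-\kappa_i|}{\kappa_i}\lesssim\sqrt{r_0}+D,\qquad\Big|\log\frac{\hat\kappa_i}{\kappa_i}-\mathbb E_n\Xi_i\Big|\lesssim D+\frac{r_0}{\gamma_i}.$$

*(c) Eigenfunctions:*
$$\|\hat\phi_i-\phi_i\|_s\lesssim\nu_\star^{-s/2}\,\frac{\sqrt D}{\gamma_i}.$$

*(d) Drift:*
$$\|\widehat G-G_m\|_s\lesssim m\,\kappa_m\,\|x\|_1\,\nu_\star^{-s/2}\,\frac{\sqrt{D/\delta}}{\gamma}.$$

The proof is in App. D. The theorem applies in particular to any $\eta$-minimizer of (1).

The unknown error of the trained network has been replaced by the *squared* approximation error of the class. The class complexity appears in (b) only through $\log N/n$. The shift $\mu$ does not appear in (a) or (b), and the first bound in (b) needs no spectral gap. The drift bound is proportional to $\kappa_m$, which is the scale of $G_m$ itself.

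The next result, proved in App. E, shows that $K$ need not reflect the slow timescales.

**Proposition 4.3.** *Let $\tau$ be constant.*

*(i) Let $\pi^\star$ be the probability measure proportional to $(\Gamma/w)\pi$, which does not depend on the source. If $\pi'\ge c_0\pi^\star$, then*
$$\|\Gamma\|_\infty\le c_0^{-1}\Big[2M+1+\tau\sum_{l=1}^M\int|\mathbf j_l|+\tau^2\Big(1+\frac1{\beta\kappa_\star}\Big)\Big].$$
*If a reaction coordinate $\xi\in\mathcal W$ satisfies $\nabla\phi_l\cdot\nabla\xi\ge|\nabla\phi_l|$, then $\int|\mathbf j_l|\le\mathrm{Var}_\pi(\xi)^{1/2}$.*

*(ii) Let $\mathcal X$ be compact of dimension $d_0$, let $U$ be any Lipschitz potential, and let $\pi'$ have density at least $c_0$. Put $\Lambda=\beta\,\mathrm{Lip}(U)+m^{1/d_0}$ and $\kappa_\star=3\kappa_m+1/\beta$. Then, with $C$ depending only on $\mathcal X$,*
$$\beta\kappa_\star\le C\Lambda^2,\qquad M\le C\Lambda^{d_0},\qquad\|\Gamma\|_\infty\le Cc_0^{-1}\tau^2\Lambda^{2d_0}.$$

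Part (i) has no explicit dependence on dimension and describes what a good bias should cover. Part (ii) includes spherical LITL with a uniform source. It makes no assumption on the number or depth of the wells.

**Lower bounds.** Let $v_i^2=\mathbb E_{\pi'}\Xi_i^2$, and note that $\mathbb E_{\pi'}\Xi_i=0$. For i.i.d. data the leading term in (b) has standard deviation $v_i/\sqrt n$. The following is proved in App. F.

**Theorem 4.4.** *Consider estimators $\check\kappa$ that know $V$ and $\beta$, do not know $U$, and receive $n$ i.i.d. source samples. Errors are measured against the rate of the potential that generated the data.*

*(i) Suppose $\gamma_i,v_i>0$, $B=\|\Xi_i\|_\infty<\infty$ and $n\ge CB^4/(\gamma_i^2v_i^6)$. There is a potential $\tilde U$ with $\beta\|\tilde U-U\|_\infty\le B/(v_i\sqrt n)$ such that, under $U$ or $\tilde U$, any given estimator has $|\log(\check\kappa/\kappa_i)|\ge v_i/(8\sqrt n)$ with probability at least $0.3$.*

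*(ii) Let $h:\mathcal X\to[0,1]$ be Lipschitz, with $\pi(h=0)>0$, $\pi(h=1)>0$ and $\pi'(0<h<1)\le1/(4n)$. For every $A>1$ there is $\tilde U$, equal to $U$ outside $\{0<h<1\}$, such that, under $U$ or $\tilde U$, any given estimator misses $\kappa_1$ by a factor at least $A$ with probability at least $3/8$.*

Thus the trained estimator is optimal up to an absolute constant at each such $(U,V)$, once the remainder in (b) is below $v_i/\sqrt n$.

Part (ii) says that a single unsampled cut makes relative accuracy impossible. The flux term of $\Gamma$ detects such cuts. If $|\nabla h|\le\tau$, then
$$|b(\phi_1,h)|=|a(\phi_1,h)|/\kappa_1\le\mathbb E_{\pi'}[\Gamma\mathbf 1\{0<h<1\}]\le K/n .$$
So $K$ is at least of order $n$ whenever the cut separates the states distinguished by $\phi_1$.

## 5 Example

**Uniaxial nanoparticle.** We take the magnetization model of [1] without its cubic term, and allow a bounded change of the barrier. On $\mathbb S^2$, let $y=e\cdot x$ for an unknown unit vector $e$, and let
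$$\beta U=-\beta y^2+h(y),\qquad h\text{ even},\quad|h|\le1,\quad\mathrm{Lip}(h)\le4 .$$
Take $m=1$ and the one-neuron class $z_\theta=(1,\operatorname{erf}(\sqrt\beta\,\theta\cdot x))$, $\theta\in\mathbb S^2$.

**Proposition 5.1.** *As $\beta\to\infty$, uniformly in $e$ and $h$, we have $\kappa_1\asymp\sqrt\beta\,e^{-\beta}$, and the following hold.*

*(i) With $n\ge\beta^8$ i.i.d. uniform samples and $V=-U$, every admissible $\beta^{-1/4}$-minimizer of (1) has relative error $O(\beta^{-1/4})$, with probability at least $1-\beta^{-1/4}$.*

*(ii) With $n=o(e^{15\beta/16}/\beta)$ i.i.d. target samples and $V=0$, no estimator is within a factor $3/2$ of $\kappa_1$ with probability at least $2/3$ for all $h$.*

The proof is in App. G, and the exponent $8$ is not optimized. In this model the eigenvalue bound in (2) is uninformative unless $n$ is exponential in $\beta$, for every bias and every shift.

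## 6 Conclusions

Slow rates can be learned to relative accuracy with features trained on the same biased data. The cost is set by how well the source covers the mass, energy and flux of the slow modes. Approximation error and network complexity both enter the eigenvalue error at second order.

**Limitations.** We do not analyse the optimizer, and $\mathcal A$ depends on the architecture. When wells have very different masses, small $\mathcal A$ may force a constant envelope to be large, and a position-dependent $\tau$ is then needed. The approximation term and the drift bound in Theorem 4.2 depend polynomially on $1/\delta$. We do not claim that the second-order terms are minimax. Theorem 4.4 does not apply when the source density is known.

---

# Appendix

- App. A discusses related work.
- App. B collects concentration and perturbation tools.
- Apps. C and D prove Theorems 4.1 and 4.2.
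- Apps. E, F and G prove the coverage bounds, the lower bounds and the example.

## A Related work and positioning

**Generator learning.** Learning in the energy norm was developed for kernels in [3] and for biased data in [4]. Step 2, including the drift estimator, is from [1]. Zhang, Li and Schütte [5] train on weighted sums of Rayleigh quotients, and (1) is a scale-free variant of that principle.

**Neural eigensolvers.** Oracle inequalities for Schrödinger eigenproblems appear in [6, 7]. They concern absolute errors. In [7] the statistical term scales as $\sqrt{W/n}$ for width $W$, and the resulting rate is $\tilde O(n^{-1/4})$. In our setting, if $\mathcal A^2\lesssim1/W$ and $\log N\lesssim W\log n$, with $\gamma>0$ and the other constants fixed, Theorem 4.2(b) gives $\tilde O(n^{-1/2})$. Fast rates for linear elliptic equations are proved in [8].

**Minimax theory.** Chaubet and Divol [9] obtain minimax rates and efficient eigenvalue estimators from unbiased i.i.d. samples on a compact manifold. Their constants depend on a lower bound for the density, which is exponentially small in a metastable system. We do not improve their exponents. Our expansion allows biased and dependent data and has an explicit remainder that involves no such lower bound.

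**Rare events.** Rotskoff, Mitchell and Vanden-Eijnden [10] show that importance sampling reduces the asymptotic variance in variational rare-event problems. Relative accuracy is analysed for finite-state temporal difference learning in [11] and for umbrella sampling in [12]. To our knowledge, no earlier finite-sample relative bound covers trained nonlinear features at exponentially small rates.

**Borrowed ideas.** Quadratic Ritz error bounds are classical [13], as is bounding an energy from below by a flow [2]. Absorbing a linear fluctuation into an empirical quadratic term follows the offset method [14]. The trace argument in App. D.4 adapts the curvature lemma of [15]. The measure $\pi^\star$ is Christoffel-type sampling [16] with an added flux term. The flux estimate in App. E is a continuum version of the fact that no edge of an electrical network carries more than the injected current.

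## B Preliminaries

We use three forms of Bernstein's inequality.

**Markov chains [17].** Under (MS), if $Y$ is centered with $|Y|\le B$ and variance $v^2$, then
$$\mathbb P(|\mathbb E_nY|>u)\le2\exp\big(-\varrho nu^2/(4v^2+10Bu)\big).$$
Summing autocovariances also gives $\mathrm{Var}(\mathbb E_nY)\le2v^2/(\varrho n)$, without boundedness.

**Matrices [18].** Consider i.i.d. $k\times k$ matrices with $0\preceq X\preceq BI$ and $\mathbb EX\preceq I$. With probability at least $1-\delta$,
$$\|\mathbb E_nX-\mathbb EX\|\lesssim\sqrt{B\ell/n}+B\ell/n,\qquad\ell=\log(2k/\delta).$$

**Hilbert spaces [19].** Consider i.i.d. vectors with $\mathbb E\|X\|^k\le k!\,v^2B^{k-2}/2$ for all $k\ge2$. With probability at least $1-\delta$,
$$\|\mathbb E_nX-\mathbb EX\|\lesssim v\sqrt{\ell/n}+B\ell/n,\qquad\ell=\log(2/\delta).$$

The next lemma collects standard perturbation facts.

**Lemma B.1.** *Let $q,q'$ be Hilbert inner products on one space, and let $0\le b\le q$ and $0\le b'\le q'$ be compact forms. Suppose $|q'-q|\le\varepsilon q$ and $|b'-b|\le\varepsilon q$, with $\varepsilon\le1/2$. Let $(\alpha_i,e_i)$ and $(\alpha_i',f_i)$ be the eigenpairs of $b$ relative to $q$ and of $b'$ relative to $q'$, in decreasing order, with $q(e_i)=q(f_i)=1$. Then*
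$$|\alpha_i'-\alpha_i|\lesssim\varepsilon,\qquad|(b-\alpha_iq)(f_i,h)|\lesssim\varepsilon\sqrt{q(h)}\quad\text{for all }h.$$
*If $\Delta=\inf_{l\ne i}|\alpha_l-\alpha_i|>0$, then $|\alpha_i'-b'(e_i)/q'(e_i)|\lesssim\varepsilon^2/\Delta$.*

*Proof.* Rayleigh quotients change by $O(\varepsilon)$, so min–max gives the first claim. Hence $S=b-\alpha_iq$ and $S'=b'-\alpha_i'q'$ differ by $O(\varepsilon)q$. Since $S'(f_i,\cdot)=0$, the second claim follows.

Expanding it in the basis $(e_l)$ gives $q(f_i-e_i)^{1/2}\lesssim\varepsilon/\Delta$ for one choice of sign. Finally, $S'(e_i)=(S'-S)(e_i,e_i-f_i)=O(\varepsilon^2/\Delta)$. ∎

Suppose now that $|a'-a|\le\varepsilon a$ and $|b'-b|\le\varepsilon b$, with $\varepsilon\le c$, on $\mathcal W$ or on $\mathrm{span}(\phi_0,\dots,\phi_M)$. Let $\kappa_i'$ be the eigenvalues of $a'$ relative to $b'$. Apply the lemma with $q=q_{\kappa_i}$, for which $\alpha_i=1/2$ and $\Delta\ge\gamma_i/2$. Expanding logarithms gives
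$$\Big|\log\frac{\kappa_i'}{\kappa_i}\Big|\lesssim\varepsilon,\qquad\log\frac{\kappa_i'}{\kappa_i}=\frac{a'(\phi_i)}{\kappa_i}-b'(\phi_i)+O\Big(\frac{\varepsilon^2}{\gamma_i}\Big).\tag{3}$$

## C Proof of Theorem 4.1

Write $\mathcal H=\mathcal H_\theta$, $P=P_m$, $q=q_\mu$, $t_i=\mu+\kappa_i$ and $\epsilon_i=\epsilon/\sqrt{\nu_i}$. We may assume $\epsilon\le c$.

**Step 1: Concentration.** Since $q_{t_i}\ge\nu_iq$ and $t_i\ge\mu$, every $f\in\mathcal H$ satisfies
$$w\big(f^2+|\nabla f|^2/(\beta t_i)\big)\le K_\theta\nu_i^{-1}q_{t_i}(f).$$
Apply matrix Bernstein in a $q_{t_i}$-orthonormal basis, and scalar Bernstein to $w\le K_\theta$. With probability at least $1-\delta/2$, for every $0\le i\le m$ with $\epsilon_i\le c$,
$$|\hat b-b|+|\hat a-a|/t_i\lesssim\epsilon_i\,q_{t_i}\ \text{ on }\mathcal H,\qquad|\hat w-1|\lesssim\epsilon.\tag{4}$$

One sample's contribution to the functional $h\mapsto\hat q(x,h)$ on $(\mathcal H^d,q)$ has norm at most $[K_\theta w(|x|^2+d/(\mu\beta))]^{1/2}$. Its $k$-th moment under $\pi'$ is at most $K_\theta^{k-1}k!\,\sigma^k/2$. Hence, with probability at least $1-\delta/2$,
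$$|(\hat q-q)(x,h)|\lesssim\sigma\epsilon\|h\|_1\qquad(h\in\mathcal H^d).\tag{5}$$

**Step 2: Eigenvalues.** For $f\in\mathcal H$ we have $\|P^\perp f\|_1\le\mathcal E\|f\|_1$. Thus $P$ maps $\mathcal H$ bijectively onto $\mathrm{span}(\phi_0,\dots,\phi_m)$, and $q(Pf)\ge(1-\mathcal E^2)q(f)$. Also $b(f)\ge b(Pf)$. By min–max, the eigenvalues $\nu_i^\theta=\mu/(\mu+\kappa_i^\theta)$ of $b$ relative to $q$ on $\mathcal H$ satisfy
$$(1-\mathcal E^2)\nu_i\le\nu_i^\theta\le\nu_i.\tag{6}$$
So $0\le\kappa_i^\theta-\kappa_i\le\frac43t_i\mathcal E^2$.

By (4) and Lemma B.1 with inner product $q_{t_i}$, the numbers $t_i/(t_i+\hat\kappa_i)$ and $t_i/(t_i+\kappa_i^\theta)$ differ by $O(\epsilon_i)$. The latter is at least $3/7$. Therefore $|\hat\kappa_i-\kappa_i^\theta|\lesssim t_i\epsilon_i$, which proves the first bound.

**Step 3: Eigenfunctions.** Let $f=\hat\psi_i/\|\hat\psi_i\|_1$ and $S=b-\nu_iq$. Lemma B.1, (4) at index $0$, and (6) give
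$$|S(f,h)|\lesssim(\epsilon+\nu_i\mathcal E^2)\|h\|_1\qquad(h\in\mathcal H).$$
Since $|\nu_l-\nu_i|\le\nu_i$ for $l>m$, we have $|S(P^\perp f,P^\perp h)|\le\nu_i\mathcal E^2\|h\|_1$. So the same bound holds for $S(Pf,Ph)$. By the bijectivity in Step 2,
$$\sum_{l\le m}(\nu_l-\nu_i)^2q(f,\psi_l)^2\lesssim(\epsilon+\nu_i\mathcal E^2)^2 .$$
Together with $\|P^\perp f\|_1\le\mathcal E$ and $\|\hat\psi_i\|_1=1+O(\epsilon)$, this proves the second bound.

**Step 4: Drift.** By (6), $q\le\frac43\nu_m^{-1}b$ on $\mathcal H$. Consequently, on $\mathcal H$,
$$\|h\|_s\lesssim\nu_m^{-s/2}\|h\|_0,\qquad q_{t_m}\le\tfrac73b,\qquad|\hat b-b|\lesssim\epsilon_mb.\tag{7}$$

Let $\hat x$ be the $\hat q$-orthogonal projection of $x$ onto $\mathcal H^d$. For $h\in\mathcal H^d$ we have $\hat q(\hat x-P_\theta x,h)=(\hat q-q)(x-P_\theta x,h)$. Thus (4), (5) and $\|x\|_1\le\sigma$ give $\|\hat x-Px\|_1\lesssim\sigma(\mathcal E+\epsilon)$.

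Put $\hat F=\widehat G+\mu\hat x$, $F=G_m+\mu Px$ and $Y=P_\theta F$. The eigenvalue equations give $\hat b(\hat F,h)=\mu\hat q(x,h)$ and $b(F,h)=\mu q(Px,h)$. Hence
$$\hat b(\hat F-Y,h)=\mu(\hat q-q)(x,h)+\mu q(P^\perp x,P^\perp h)+b(F-Y,h)+(b-\hat b)(Y,h).$$
Note that $\|F-Y\|_1\le\mathcal E\|F\|_1$. By (5) and (7), the four terms are at most $C\|h\|_0$ times, respectively,
$$\mu\sigma\epsilon_m,\qquad\mu\nu_m^{-1/2}\|P^\perp x\|_1\mathcal E,\qquad\|F\|_1\mathcal E,\qquad\|F\|_1\epsilon_m .$$

Let $T=\mu\sigma+\min\{\kappa_m\sigma,\|G\|_1\}$. Both $\|G_m\|_1$ and $\kappa_m\|P^\perp x\|_1$ are bounded by the minimum in $T$. Since $\mu\nu_m^{-1/2}\le\mu+\kappa_m$, it follows that $\|F\|_1\le T$ and $\mu\nu_m^{-1/2}\|P^\perp x\|_1\le T$.

Taking $h=\hat F-Y$ gives $\|\hat F-Y\|_0\lesssim T(\mathcal E+\epsilon_m)$. The third bound now follows from (7) and
$$\widehat G-G_m=(\hat F-Y)+(Y-F)-\mu(\hat x-Px).\qquad∎$$

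## D Proof of Theorem 4.2

Let $E=\mathrm{span}(\phi_0,\dots,\phi_M)$ and $E_m=\mathrm{span}(\phi_0,\dots,\phi_m)$. By Cauchy–Schwarz, every $p\in E$ satisfies pointwise
$$wp^2\le\Gamma\,b(p),\qquad w|\nabla p|^2/\beta\le\Gamma\,a(p).\tag{8}$$

Each rate is treated on its own scale. *At level $i$*, for $1\le i\le m$, we write $q=q_{\kappa_i}$ and $\hat q=\hat q_{\kappa_i}$, and set
$$\mathcal G_i=\{u^\top z_\theta+p:\ |u|\le1,\ \theta\in\Theta,\ p\in E,\ q(p)\le1\}.$$
For $e\in E$ let
$$e^\sharp=\sum_{l\le M}\frac{\kappa_i}{\kappa_i+\kappa_l}\,b(e,\phi_l)\,\phi_l .$$
Then $q(e^\sharp,\cdot)=b(e,\cdot)$ and $q(e^\sharp)\le b(e)$.

### D.1 Uniform concentration

**Lemma D.1.** *With probability at least $1-\delta/4$, we have $\max_j\Gamma(x_j)\le K$ and*
$$|\hat b-b|\lesssim\sqrt{r_0}\,b,\qquad|\hat a-a|\lesssim\sqrt{r_0}\,a\qquad\text{on }E.\tag{9}$$
*On the same event, at every level $i$, for all $g\in\mathcal G_i$ and all $e\in E$ with $b(e)\le1$,*
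$$|\hat b(g)-b(g)|+|\hat b(e,g)-b(e,g)|\lesssim\sqrt{r\,\hat b(g)}+r,\tag{10}$$
$$|\hat a(g)-a(g)|/\kappa_\star\lesssim\sqrt{r\,\hat a(g)/\kappa_\star}+r,\tag{11}$$
$$|\hat q(e^\sharp,g)-b(e,g)|\lesssim\sqrt{r\,\hat q(g)}+r.\tag{12}$$

*Proof.* **Envelopes.** The deviations in (10)–(12) are those of
$$Y_1=wg^2,\quad Y_2=weg,\quad Y_3=\frac{w|\nabla g|^2}{\beta\kappa_\star},\quad Y_4=w\Big(e^\sharp g+\frac{\nabla e^\sharp\cdot\nabla g}{\beta\kappa_i}\Big).$$
Each is bounded in absolute value by $4\Gamma$. This follows from (8), (FE) and Cauchy–Schwarz, except for the term of $Y_4$ containing the gradient of $f=u^\top z_\theta$. For that term we use the flux:
$$\frac{w|\nabla e^\sharp||\nabla f|}{\beta\kappa_i}\le w\tau\sum_{l=1}^M\frac{|\nabla\phi_l|}{\beta(\kappa_i+\kappa_l)}\le\Gamma .$$
Moreover,
$$Y_1^2\le4\Gamma Y_1,\quad Y_2^2\le\Gamma Y_1,\quad Y_3^2\le4\Gamma Y_3,\quad Y_4^2\le\Gamma w\Big(g^2+\frac{|\nabla g|^2}{\beta\kappa_i}\Big).$$
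It therefore suffices to prove, uniformly over these functions and on the event $\max_j\Gamma(x_j)\le K$, that
$$|\mathbb E_nY-\mathbb E_{\pi'}Y|\lesssim\sqrt{r\,\mathbb E_nY^2/K}+r.\tag{13}$$

**Discretization.** Replace $u$, $p$ and $e$ by points of $1/n$-nets of their unit balls, and $\theta$ by one of the $N$ parameters in (FE). By bilinearity and the same pointwise bounds, each $Y$ changes by at most $C\Gamma/n$. There are at most $4mN(3n)^{3(M+1)}$ resulting functions. Since $\mathbb E_{\pi'}\Gamma\le2K$ and $K/n\le r$, it is enough to prove (13) for them.

**Truncation.** By (FC) and a union bound, $\max_j\Gamma(x_j)\le K$ fails with probability at most $\delta/8$. Otherwise $Y$ agrees on the sample with $\bar Y=Y\mathbf 1\{\Gamma\le K\}$. The means of $Y$ and $\bar Y$ differ by at most $K/n$.

Apply the Markov-chain Bernstein inequality to $\bar Y$ and $\bar Y^2/K$. Both are $O(K)$ and have second moment $O(\mathbb E_{\pi'}\bar Y^2)$. By a union bound, with probability at least $1-\delta/8$, all their deviations are at most
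$$C\Big(\sqrt{r\,\mathbb E_{\pi'}\bar Y^2/K}+r\Big).$$
The bound for $\bar Y^2/K$ implies $\mathbb E_{\pi'}\bar Y^2/K\le2\mathbb E_n\bar Y^2/K+Cr$. Substituting this into the bound for $\bar Y$ gives (13).

For (9), include in the union bound the classes $\{wp^2:b(p)\le1\}$ and $\{w|\nabla p|^2/\beta:a(p)\le1\}$, with $p\in E$. Their nets do not involve $\Theta$, so (13) holds for them with $r_0$ in place of $r$. This gives (9). ∎

We work on this event from now on. By (9), $\hat w=1+O(\sqrt{r_0})$. Applying (10) to $u^\top z_{\theta_*}$ with $|u|=1$ shows that $\theta_*$ is admissible.

### D.2 A one-sided variational inequality

Let $0=\tilde\kappa_0<\tilde\kappa_1\le\dots\le\tilde\kappa_M$ be the eigenvalues of $\hat a$ relative to $\hat b$ on $E$. By (3) and (9),
$$|\log(\tilde\kappa_i/\kappa_i)|\lesssim\sqrt{r_0},\qquad\log(\tilde\kappa_i/\kappa_i)=\mathbb E_n\Xi_i+O(r_0/\gamma_i).\tag{14}$$
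At level $i$, let $e_0,\dots,e_M$ be corresponding $\hat q$-orthonormal eigenvectors. Put
$$\tilde\alpha_l=\hat b(e_l)=\frac{\kappa_i}{\kappa_i+\tilde\kappa_l},\qquad\omega_l=\tilde\alpha_l-\tilde\alpha_i .$$
Then $\tilde\alpha_i=1/2+O(\sqrt{r_0})$. Also $\omega_l\ge0$ for $l\le i$, and $\omega_l\le0$ for $l\ge i$.

**Lemma D.2.** *Let $\theta$ be admissible, and let $f\in\mathcal H_\theta$ have $\hat q(f)=1$ at level $i$. Write $f=p+g$, where $p$ is the $\hat q$-orthogonal projection of $f$ onto $E$. Then $g/3\in\mathcal G_i$ and*
$$\hat b(f)-\tilde\alpha_i\le\sum_{l=0}^M\omega_l\,\hat q(f,e_l)^2-\tfrac1{24}\hat q(g)+Cr.\tag{15}$$

*Proof.* Write $f=u^\top z_\theta$. Admissibility and $\hat w\ge1/2$ give $|u|^2\le8$, and (9) gives $q(p)\le2$. So $g/3\in\mathcal G_i$. Let $y^2=\hat q(g)\le1$.

For every $e\in E$ we have $\hat q(e^\sharp,g)=0$. By (12), the $L^2_\pi$-projection of $g$ onto $E$ therefore has norm $O(\sqrt r\,y+r)$. On the orthogonal complement of $E$ we have $b\le a/\kappa_\star$. Hence
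$$b(g)\le a(g)/\kappa_\star+Cr .$$
Now use (10), (11) and $\hat a(g)\le\kappa_iy^2\le\kappa_\star y^2/3$ to obtain
$$\hat b(g)\le y^2/3+C(\sqrt r\,y+r).$$
The projection bound and (10) also give $|\hat b(p,g)|\lesssim\sqrt r\,y+r$.

Since $1=\hat q(p)+y^2$,
$$\hat b(f)-\tilde\alpha_i=\sum_l\omega_l\,\hat q(f,e_l)^2+2\hat b(p,g)+\hat b(g)-\tilde\alpha_iy^2 .$$
The claim follows from $\tilde\alpha_i\ge5/12$ and $C\sqrt r\,y\le y^2/24+6C^2r$. ∎

**Proof of (a).** At level $i$, let $f_0,\dots,f_m$ be the empirical eigenvectors in $\mathcal H_\theta$, scaled to be $\hat q$-orthonormal. Put $\hat\alpha_j=\hat b(f_j)=\kappa_i/(\kappa_i+\hat\kappa_j)$.

Choose a $\hat q$-unit $f\in\mathrm{span}(f_0,\dots,f_i)$ that is $\hat q$-orthogonal to $e_0,\dots,e_{i-1}$. The sum in (15) is then nonpositive, so $\hat\alpha_i\le\hat b(f)\le\tilde\alpha_i+Cr$. It follows that
$$\log(\hat\kappa_i(\theta)/\tilde\kappa_i)\ge-Cr.\tag{16}$$
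With (14), this proves (a). From now on assume $D\le c$.

### D.3 The loss at the comparison parameter

**Lemma D.3.** *Outside a further event of probability $\delta/4$, we have $\widehat{\mathcal J}(\theta_*)\le\sum_{i=1}^m\log\tilde\kappa_i+CD$.*

*Proof.* Let $\bar\kappa_i$ be the eigenvalues of $\hat a$ relative to $\hat b$ on $E_m$.

**From $\mathcal H_{\theta_*}$ to $E_m$.** Put $h_0=1$. For $i\ge1$, let $h_i$ be the $\hat q_{\kappa_i}$-orthogonal projection of $\phi_i$ onto $\mathcal H_{\theta_*}$, and let $k_i=h_i-\phi_i$. Since $\hat b(h_i)\le\hat q_{\kappa_i}(\phi_i)\le3$, admissibility gives $k_i/5\in\mathcal G_i$.

Set $\hat{\mathcal A}^2=\sum_i\hat q_{\kappa_i}(k_i)$. This is at most the same sum evaluated at the population minimizers, whose mean is $\mathcal A^2$. By Markov's inequality, $\hat{\mathcal A}^2\le4\mathcal A^2/\delta\le4D$ with probability at least $1-\delta/4$.

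Define
$$A(h)=\Big[\frac{\hat a(h_i,h_j)}{\sqrt{\kappa_i\kappa_j}}\Big]_{i,j=1}^m,\qquad B(h)=\big[\hat b(h_i,h_j)\big]_{i,j=0}^m,$$
and define $A(\phi)$ and $B(\phi)$ likewise. By (9), the latter two are within $C\sqrt r$ of $I$ in operator norm. Hence
$$\sum_{i=1}^m\frac{\hat a(\phi_i,k_j)^2}{\kappa_i}\le2\hat a(k_j),\qquad\sum_{i=0}^m\hat b(\phi_i,k_j)^2\le2\hat b(k_j).$$
So $A(h)-A(\phi)$ and $B(h)-B(\phi)$ have Frobenius norm $O(\hat{\mathcal A})$. In particular, $(h_i)$ is a basis of $\mathcal H_{\theta_*}$.

For $X\in\{A,B\}$ we have $\|X(\phi)^{-1}-I\|_F\lesssim\sqrt{mr}$. Taylor expansion gives
$$\log\frac{\det X(h)}{\det X(\phi)}=\operatorname{tr}\big(X(h)-X(\phi)\big)+O(\hat{\mathcal A}^2+mr).$$
Applying the determinant formula (1) to both bases, we get
$$\widehat{\mathcal J}(\theta_*)-\sum_{i=1}^m\log\bar\kappa_i=2\sum_{i=1}^m\Big[\frac{\hat a(\phi_i,k_i)}{\kappa_i}-\hat b(\phi_i,k_i)\Big]+O(\hat{\mathcal A}^2+mr).$$
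At level $i$ we have $\phi_i^\sharp=\phi_i/2$, so the bracket equals $2[\hat q(\phi_i^\sharp,k_i)-\hat b(\phi_i,k_i)]$. By (10) and (12), this is $O(\hat q(k_i)+r)$. The whole right side is therefore $O(\hat{\mathcal A}^2+mr)$.

**From $E_m$ to $E$.** It remains to show
$$\log(\bar\kappa_i/\tilde\kappa_i)\lesssim\min\{\sqrt{r_0},r_0/\gamma\}.$$
The bound $\sqrt{r_0}$ follows from (9), so we may assume that $\gamma$ exceeds a large multiple of $\sqrt{r_0}$.

At level $i$, put $\bar\alpha=\kappa_i/(\kappa_i+\bar\kappa_i)$ and $S=\hat b-\bar\alpha\hat q$. On $E$, the form $S$ differs from $b-q/2$ by $O(\sqrt{r_0})q$. Split $p\in E$ as $p'+p''$, with $p'\in E_m$ and $p''\in\mathrm{span}(\phi_l:m<l\le M)$. The form $b-q/2$ has no cross term, and $(b-q/2)(p'')\le-\gamma q(p'')/2$. Thus
$$S(p)\le S(p')+C\sqrt{r_0\,q(p')q(p'')}-\tfrac\gamma4q(p'')\le S(p')+C\frac{r_0}\gamma q(p).$$

Choose $0\ne p\in\mathrm{span}(e_0,\dots,e_i)$ such that $p'$ is $\hat q$-orthogonal to the eigenvectors for $\bar\kappa_0,\dots,\bar\kappa_{i-1}$. Then $S(p')\le0$, while $S(p)\ge(\tilde\alpha_i-\bar\alpha)\hat q(p)$. So $\tilde\alpha_i\le\bar\alpha+Cr_0/\gamma$, which gives the claim. ∎

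### D.4 Eigenvalue and eigenfunction estimation

**Proof of (b).** For $\hat\theta$, Lemma D.3 gives $\sum_i\log(\hat\kappa_i/\tilde\kappa_i)\le CD$. Each summand is at least $-Cr$ by (16). Therefore
$$\sum_{i=1}^m|\log(\hat\kappa_i/\tilde\kappa_i)|\lesssim D.\tag{17}$$
With (14), this proves (b).

**Proof of (c).** Work at level $i$. Since $\hat\alpha_0=\tilde\alpha_0=1$, (17) gives $\sum_{j\le m}|\hat\alpha_j-\tilde\alpha_j|\lesssim D$.

For $J\in\{i-1,i\}$, put $T_l=\sum_{j\le J}\hat q(f_j,e_l)^2$. By Bessel's inequality, $T_l\in[0,1]$. Let $g^{(j)}$ be the remainder of $f_j$ in Lemma D.2. Summing (15) over $f_0,\dots,f_J$ and using $\omega_i=0$ yields
$$\sum_{l<i}\omega_l(1-T_l)+\sum_{l>i}|\omega_l|T_l+\tfrac1{24}\sum_{j\le J}\hat q(g^{(j)})\lesssim D .$$
All terms on the left are nonnegative. For $J=i$ we have $\hat q(f_i,e_l)^2\le T_l$. For $J=i-1$, Bessel's inequality gives $\hat q(f_i,e_l)^2\le1-T_l$. Hence
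$$\sum_l|\omega_l|\,\hat q(f_i,e_l)^2+\hat q(g^{(i)})\lesssim D.\tag{18}$$

Let $\varphi_i=\hat\phi_i/\sqrt{\hat w}=f_i/\sqrt{\hat\alpha_i}$, so that $\hat b(\varphi_i)=1$. Note that $\hat\alpha_i\ge1/4$. Write $\varphi_i=p_i+g_i$, where $p_i=\sum_lc_{il}\phi_l$ is its $\hat q$-orthogonal projection onto $E$.

By (18), (10) and (11), we have $b(g_i)\lesssim D$ and $a(g_i)\lesssim\kappa_\star D$. Therefore
$$q_{\kappa_i}(p_i)\lesssim1,\qquad\hat q_{\kappa_i}(g_i)\lesssim D,\qquad\|g_i\|_s\lesssim\nu_\star^{-s/2}\sqrt D.\tag{19}$$

Since $|\omega_l|\le1$, (18) also gives $|(\hat b-\tilde\alpha_i\hat q)(p_i,h)|\lesssim\sqrt{D\,\hat q(h)}$ for $h\in E$. By (9) and $r_0\le D$, it follows that $|(b-q/2)(p_i,h)|\lesssim\sqrt{D\,q(h)}$. In the basis $(\phi_l)$ this reads
$$\sum_l\frac{(\kappa_l-\kappa_i)^2}{\kappa_i(\kappa_l+\kappa_i)}c_{il}^2=\sum_l\Big(\frac{\kappa_l-\kappa_i}{\kappa_l+\kappa_i}\Big)^2\Big(1+\frac{\kappa_l}{\kappa_i}\Big)c_{il}^2\lesssim D.\tag{20}$$

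Thus $\sum_{l\ne i}c_{il}^2\lesssim D/\gamma_i^2$. Also $\|p_i\|_0=1+O(\sqrt D)$ by (9) and (19). So $\|p_i-\phi_i\|_0\lesssim\sqrt D/\gamma_i$ for one choice of sign. On $E$ we have $\|\cdot\|_s\le\nu_\star^{-s/2}\|\cdot\|_0$. With (19) and $\hat w=1+O(\sqrt D)$, this proves (c).

### D.5 Drift estimation

Put $\zeta=\min\{1,\sqrt D/\gamma\}$ and $R=\|x\|_1/\sqrt\delta$. By (19) and (20), the part of $p_i$ outside $E_m$ has $q_{\kappa_i}$-norm $O(\zeta)$. Move this part into $g_i$. Then $p_i\in E_m$, and (19) and (20) hold with $\zeta^2$ in place of $D$.

**Two moment bounds.** Let $\chi=w(|x|^2+\|\nabla x\|_F^2/(\mu\beta))$, which has mean $\|x\|_1^2$ under $\pi'$. By Markov's inequality, $\hat q_\mu(x)\le4R^2$ outside an event of probability $\delta/4$.

By (8), one sample's contribution to the matrix $(\hat q_\mu(\psi_l,x))_{l\le M}$ has squared Frobenius norm at most $\Gamma\chi$. After truncation to $\{\Gamma\le K\}$, its second moment is at most $K\|x\|_1^2$. By (FC) and Cauchy–Schwarz, truncation changes its mean by at most $\sqrt{K/n}\,\|x\|_1$. Chebyshev's inequality then gives, outside an event of probability $\delta/4$,
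$$|(\hat q_\mu-q_\mu)(p,x)|\lesssim\sqrt r\,R\,\|p\|_1\qquad(p\in E).$$

**The coefficients.** We have $\widehat G=\sum_{i=1}^m\hat\kappa_i\hat\nu_i\,\varphi_i\,\hat q_\mu(\varphi_i,x)$. Decompose
$$\hat q_\mu(\varphi_i,x)-\frac{b(p_i,x)}{\nu_i}=\hat q_\mu(g_i,x)+(\hat q_\mu-q_\mu)(p_i,x)+\frac1\mu\sum_{l\le m}(\kappa_l-\kappa_i)c_{il}\,b(\phi_l,x).$$
The first two terms are $O(\zeta R/\sqrt{\nu_i})$, because $q_\mu\le q_{\kappa_i}/\nu_i$ and $\hat q_\mu\le\hat q_{\kappa_i}/\nu_i$. The third is $O(\zeta R/\nu_i)$, by Cauchy–Schwarz, (20), and $\kappa_i(\kappa_i+\kappa_l)/\mu^2\le\nu_i^{-2}\nu_l^{-1}$.

By (b), $\hat\kappa_i/\kappa_i$ and $\hat\nu_i/\nu_i$ are $1+O(\zeta)$. Using (19), we conclude that
$$\Big\|\widehat G-\sum_{i=1}^m\kappa_i\,p_i\,b(p_i,x)\Big\|_s\lesssim m\kappa_m\nu_\star^{-s/2}\zeta R.\tag{21}$$

**Summing the modes.** By (20), $\|(\kappa_i+L)p_i\|_0\lesssim\kappa_m\zeta$. So (21) remains true with $-Lp_i$ in place of $\kappa_ip_i$.

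Put $p_0=\varphi_0=\hat w^{-1/2}$ and $T=\sum_{i=0}^mp_i\,b(p_i,\cdot)$ on $E_m$. As $Lp_0=0$, the modified sum equals $-LTP_mx$. The $\varphi_i$ are $\hat b$-orthonormal, so (9) and (19) give $b(p_i,p_j)=\mathbf 1\{i=j\}+O(\zeta)$. The operator $T$ has the same eigenvalues as this Gram matrix, and hence $\|T-I\|\lesssim m\zeta$ in $L^2_\pi$.

Since $G_m=-LP_mx$, we obtain $\|{-LTP_mx}-G_m\|_s\lesssim m\kappa_m\nu_\star^{-s/2}\zeta R$. This proves (d). The failure probabilities used in App. D sum to at most $\delta$. ∎

## E Proof of Proposition 4.3

**(i)** The hypothesis gives $\Gamma\le c_0^{-1}\mathbb E_\pi[\Gamma/w]$, and this expectation is the stated bracket. For the last claim,
$$\int|\mathbf j_l|\le a(\phi_l,\xi)/\kappa_l=b(\phi_l,\xi)\le\mathrm{Var}_\pi(\xi)^{1/2}.$$

**(ii)** Here constants may depend on $\mathcal X$. On any ball of radius at most $1/\Lambda$, the density $\rho$ varies by a factor at most $e^2$.

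**Step 1: Counting.** Tent functions on $m+1$ disjoint balls of radius $c/\Lambda$ show that $\beta\kappa_m\le C\Lambda^2$. Hence $\beta\kappa_\star\le C\Lambda^2$.

Cover $\mathcal X$ with bounded overlap by $O(R^{-d_0})$ balls of radius $R=c'/\Lambda$. If $f$ has zero average on each ball, the local Poincaré inequality gives $b(f)\le CR^2\beta\,a(f)$. For small $c'$ this is at most $a(f)/\kappa_\star$. By min–max, $M\le C\Lambda^{d_0}$. We also choose $c'$ so that $R^2\beta\kappa_\star\le1$.

**Step 2: Mass and energy.** Let $\phi=\phi_l$ and $\lambda=\beta\kappa_l$, with $1\le l\le M$. Then
$$\Delta\phi-\beta\nabla U\cdot\nabla\phi+\lambda\phi=0 .$$
By elliptic regularity, $\phi\in W^{2,k}$ for every finite $k$, so $\phi$ is $C^1$.

We use the following interior estimate, a rescaled consequence of [20, Theorems 9.11 and 9.20] and Sobolev embedding. If $\Delta u+\mathbf v\cdot\nabla u+c_1u=f$ on $B=B(x_0,R)$, with $R|\mathbf v|\le1$ and $R^2|c_1|\le1$, then
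$$u(x_0)^2+R^2|\nabla u(x_0)|^2\le C\Big(R^{-d_0}\int_Bu^2+R^4\sup_Bf^2\Big).$$

Since $\int\rho=1$, we have $\rho\le CR^{-d_0}$. The estimate with $u=\phi$ gives $\rho\phi^2\le CR^{-d_0}$. Now apply it to $\phi$ minus its average on $B$, with $f=-\lambda\phi$, and use the Poincaré inequality:
$$\rho|\nabla\phi|^2(x_0)\le CR^{-d_0}\Big(\int_B\rho|\nabla\phi|^2+R^2\lambda^2\Big).\tag{22}$$
As $\int\rho|\nabla\phi|^2=\lambda$ and $R^2\lambda\le1$, this yields $\rho|\nabla\phi|^2/\lambda\le CR^{-d_0}$.

**Step 3: Flux.** Let $x_0$ maximize $\rho|\nabla\phi|$, with maximum $F$. Let $g$ be $\phi-\inf_B\phi$, clipped to the interval $[0,\operatorname{osc}_B\phi]$. Then $\nabla g\cdot\nabla\phi\ge0$ almost everywhere, and it equals $|\nabla\phi|^2$ on $B$. Hence
$$\int_B\rho|\nabla\phi|^2\le\beta\,a(\phi,g)=\lambda\,b(\phi,g)\le\lambda\operatorname{osc}_B\phi\le C\lambda RF/\rho(x_0).$$
Multiply (22) by $\rho(x_0)$ and put $Q=\lambda R^{1-d_0}$. We get $F^2\le C(FQ+Q^2)$, so $F\le CQ$. That is,
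$$\|\mathbf j_l\|_\infty\le C\Lambda^{d_0-1}.$$
Finally, $w\le\rho/c_0$. Summing the bounds of Steps 2 and 3 over $l\le M$ proves the claim. ∎

## F Proof of Theorem 4.4

Both parts use Le Cam's two-point bound: any test between two laws at total variation distance $t$ errs with probability at least $(1-t)/2$ under one of them.

**(i)** Put $u=1/(2v_i\sqrt n)$ and $\tilde U=U-\beta^{-1}\log(1+u\Xi_i)$. Since $v_i^2\le B\,\mathbb E_{\pi'}|\Xi_i|\le2B$, the condition on $n$ makes $uB$ small. In particular, $\beta\|\tilde U-U\|_\infty\le2uB$.

The forms of $\tilde U$ are those of $U$ reweighted by $1+u\Xi_i$, up to a common factor. By (3) and the condition on $n$,
$$\log\frac{\kappa_i(\tilde U)}{\kappa_i(U)}=uv_i^2+O\Big(\frac{u^2B^2}{\gamma_i}\Big)\ge\frac{v_i}{4\sqrt n}.$$
The new source is $(1+u\Xi_i)\pi'$, at $\chi^2$-divergence $1/(4n)$ from $\pi'$. The two sample laws thus have Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality their total variation distance is at most $8^{-1/2}$. The claim follows.

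**(ii)** Let $S=\{0<h<1\}$ and $\tilde U=U+Th(1-h)$, with $T>0$. Outside $S$ the new source dominates $\pi'$, so the two sources are within $\pi'(S)$ in total variation. The sample laws are therefore within $1/4$.

We have $\nabla h=0$ almost everywhere outside $S$. As $T\to\infty$, dominated convergence shows that the energy of $h$ under $\tilde U$ tends to zero, while its variance has a positive limit. Hence $\kappa_1(\tilde U)<\kappa_1(U)/A^2$ for large $T$, and the claim follows. ∎

## G Proof of Proposition 5.1

Under $\pi$, the coordinate $y$ has density $\rho(y)=e^{\beta y^2-h(y)}/Z$ on $[-1,1]$, with $Z\asymp e^\beta/\beta$. For functions of $y$ alone, $\beta a(f)=\int(1-y^2)f'^2\rho$.

**Step 1: The second rate.** Functions of $y$ and functions with zero mean on each circle of latitude are orthogonal for both $a$ and $b$. For the latter, Wirtinger's inequality gives $b\le\beta a$.

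Let $f=f(y)$ vanish at $\pm y_0$, where $y_0=1-1/\beta$. For $y\ge0$ and $u$ between $y$ and $y_0$, we have $\rho(y)\le e^4\rho(u)$. By Cauchy–Schwarz,
$$\rho(y)f(y)^2\le e^4\beta\,a(f)\,\big|\log\big(\beta(1-y)\big)\big| .$$
Integrating, and treating $y\le0$ in the same way, gives $b(f)\lesssim\beta\log\beta\;a(f)$. Only two linear constraints were imposed, so $\kappa_2\ge c/(\beta\log\beta)$.

**Step 2: The first rate.** We rederive Brown's asymptotics [21] with the perturbation $h$. Let $I=\int_{\mathbb R}e^{-\beta y^2}dy$ and $z=\operatorname{erf}(\sqrt\beta\,y)$. Then $z$ has mean zero, $z'=2e^{-\beta y^2}/I$, and $1-z^2\le2e^{-\beta y^2}$. Thus $b(z)=1-O(1/Z)$, and
$$\kappa_1\le\frac{a(z)}{b(z)}\le\frac{4e^{-h(0)}}{\beta IZ}\big(1+O(\beta^{-1/2})\big).$$
This is exponentially small compared with $\kappa_2$. So $\kappa_1$ is simple and $\phi_1$ is not orthogonal to $z$. By symmetry, $\phi_1$ is then an odd function of $y$.

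Applying Cauchy–Schwarz to $\phi_1(y)=\int_0^y\phi_1'$ and integrating gives
$$\frac1{\beta\kappa_1}\le\int_0^1\frac{\int_u^1\rho}{(1-u^2)\rho(u)}\,du\le\frac{IZe^{h(0)}}4\big(1+O(\beta^{-1/2})\big).$$
In the last step we used $\int_u^1\rho\le1/2$ for $u\le1/2$, and $\int_u^1\rho\lesssim\beta(1-u)$ for $u>1/2$.

The two bounds match. Hence $\kappa_1\asymp\sqrt\beta\,e^{-\beta}$ and $a(z)/b(z)=\kappa_1(1+O(\beta^{-1/2}))$.

**Step 3: Proof of (i).** Take $\theta_*=e$, and write $z=b(z,\phi_1)\phi_1+g$. Then
$$a(g)-\kappa_1b(g)=a(z)-\kappa_1b(z)\lesssim\kappa_1\beta^{-1/2}.$$
Since $a(g)\ge\kappa_2b(g)\ge2\kappa_1b(g)$, we get $q_{\kappa_1}(g)\lesssim\beta^{-1/2}$. Hence $\mathcal A^2\lesssim\beta^{-1/2}$.

Assumption (FE) holds with $\tau=2\sqrt\beta$ and $\log N\lesssim\log(n\beta)$. Proposition 4.3(ii) gives $M\lesssim\beta^2$ and $K\lesssim\beta^5$. For $n\ge\beta^8$ and $\delta=\eta=\beta^{-1/4}$, we obtain $r\lesssim\beta^{-1}\log\beta$ and $D\lesssim\beta^{-1/4}$. Theorem 4.2(b) now gives the claim.

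**Step 4: Proof of (ii).** Compare $h=0$ with $h=(1-4|y|)_+$. The two targets are within $C\beta e^{-15\beta/16}$ in total variation, so the distance between their sample laws tends to zero. The ratio of their normalizing constants tends to one. By Step 2, the ratio of their first rates tends to $\exp(1)>(3/2)^2$. The two-point bound completes the proof. ∎
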